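\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\rr}{{\bf R}}
\newcommand{\nn}{{\bf N}}
\newcommand{\zz}{{\bf Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eop}{\hfill$\Box$}

\begin{document}
\parindent=0pt
\parskip=.2cm

\begin{center}
\Large\bf A sharp bound on the number of pieces of continuous input-to-state stabilizers for a family of systems in the generalized triangular form
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract:} Perturbed systems of the generalized triangular form (GTF) with a regular equilibrium are known to be globally input-to-state stabilizable by smooth time-periodic feedback. We show that such a feedback may have to consist of infinitely many pieces, and we find how many. Pieces are taken from an arbitrary family definable in an o-minimal structure, for instance polynomial patches of bounded degree. For each integer $p\ge 2$ we give a planar polynomial GTF system with the following property. If $N$ is non-decreasing, then a continuous periodic input-to-state stabilizer with $O(N(r))$ pieces in the ball of radius $r$ exists if and only if $\sum_k N(k)k^{-p}=\infty$. In particular, no continuous semialgebraic or o-minimally definable feedback $u(t,x)$ works, although the system is linear and exponentially stable when the control and the disturbances vanish. We also prove a lower bound for a control-affine system of dimension three.

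\section{INTRODUCTION}

Much of the appeal of backstepping is that it ends with a formula. For a polynomial strict-feedback system with disturbances it yields one polynomial controller \cite{KKK}, and explicit designs are also known for several classes of triangular systems with singular links \cite{CP,LQ}. The generalized triangular form (GTF) \cite{KP,PG} goes further: away from the equilibrium, each link is only required to be surjective. Such a system may have no smooth time-invariant stabilizer, but Pavlichkov and Ge \cite{PG} proved that a smooth periodic one exists. Dashkovskiy and Pavlichkov \cite{DP} obtained, again by smooth periodic feedback, input-to-state stability (ISS) \cite{Sontag} with respect to external disturbances. Later work covers switched systems, interconnections and dynamic uncertainties \cite{DP2,PDP}.

The controller of \cite{DP} is not given by a finite formula. It is glued from infinitely many patches obtained by compactness. One could hope that this is only a feature of the proof, because for many driftless systems the obstruction to time-invariant stabilization is removed by an explicit periodic law \cite{Pomet}. The negative result recalled in \cite{DP}, like the earlier one of Sontag and Sussmann \cite{SS}, excludes only time-invariant feedback. The quantitative form of Brockett's condition in \cite{CJ} bounds the magnitude of a time-invariant feedback. The non-existence results and degree bounds of \cite{AKP,ZZG} concern Lyapunov functions. We do not know of an earlier lower bound on the number of pieces of a time-varying stabilizer.

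In this paper we prove that infinitely many patches are necessary, already for the system
\[
\dot x_1=-x_1+x_2+\delta_1x_1^p,\qquad \dot x_2=-x_2+u-x_1x_2u^3+\delta_2x_1^p,\qquad p\ge2,
\]
and we determine exactly which bounds on their number can be met. For example, $r^{p-1}/\ln r$ pieces in the ball of radius $r$ are enough and $O(r^{p-1}/\ln^2 r)$ pieces are not. The lower bound holds for every continuous memoryless feedback $u(t,x)$, periodic or not, whose pieces come from one o-minimally definable family. It does not restrict the gains or the coefficients, and it uses only arbitrarily small disturbances. Dynamic and discontinuous controllers are outside its scope.

The proofs borrow several ideas. The disturbance moves the state along a connected set of approximate equilibria, as the control does in the quasi-static deformations of \cite{CT}. Here the set moves with time. We cut it into tubes by the Yomdin--Gromov lemma \cite{BN} and count the tubes as one counts the rounds of flooding in a network that changes but stays connected \cite{KLO}. The matching controller passes the obstruction by periodic switching, an idea which for scalar systems goes back to \cite{SS}.

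\section{PRELIMINARIES}

We write $|\cdot|$ for the Euclidean norm and $s^+=\max\{s,0\}$. A disturbance is a measurable function $\delta(\cdot)$ with finite norm $\|\delta\|={\rm ess\,sup}_t\max_i|\delta_i(t)|$. For $Z\subset\rr\times\rr^n$ we put $Z_t=\{x\mid (t,x)\in Z\}$. The classes ${\cal K}$ and ${\cal KL}$ are the usual ones. A number $T>0$ is fixed throughout.

Consider a system
\begin{equation}\label{gen}
\dot x=f(t,x,\delta)
\end{equation}
with continuous $f$. Solutions are absolutely continuous. If they are not unique, the properties below are required of all of them.

\begin{definition}{\em
System (\ref{gen}) is ISS if there are $\beta\in{\cal KL}$ and $\gamma\in{\cal K}$ such that $|x(t)|\le\beta(|x(t_0)|,t-t_0)+\gamma(\|\delta\|)$ for all solutions and all $t\ge t_0$. It is uniformly globally stable (UGS) if $|x(t)|\le\max\{\Upsilon(|x(t_0)|),\Upsilon(\|\delta\|)\}$ with some $\Upsilon\in{\cal K}$. It has the asymptotic gain (AG) property if $\limsup_{t\to\infty}|x(t)|\le\gamma(\|\delta\|)$ with some $\gamma\in{\cal K}$.}
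\end{definition}

\begin{theorem}[\cite{SW,LWC}]\label{T1}
Let $f$ be periodic in $t$ and locally Lipschitz in $(x,\delta)$. If (\ref{gen}) is UGS and AG, then it is ISS.
\end{theorem}

In \cite{LWC} the conclusion is semi-uniform ISS, which for periodic systems is the same as ISS. Our lower bounds need much less than ISS.

\begin{definition}{\em
System (\ref{gen}) has the bounded reachability (BR) property if there is $\eps>0$ such that, for every $M>0$, the solutions defined on intervals $[t_0,t_1]\subset[0,T]$ with $|x(t_0)|\le M$ and $\|\delta\|\le\eps$ are uniformly bounded.}
\end{definition}

ISS implies BR, and so do its semi-uniform and non-uniform versions from \cite{LWC}.

Next we say what a piece is. An o-minimal structure on the real field is a collection of subsets of the spaces $\rr^m$, called definable. It contains the semialgebraic sets, is closed under Boolean operations, products and projections, and its subsets of $\rr$ are finite unions of points and intervals. A map is definable if its graph is. A family $\{X_a\}$, indexed by a finite-dimensional parameter, is definable if the set $\{(a,y)\mid y\in X_a\}$ is. We use cell decomposition, and the fact that the members of a definable family have a bounded number of connected components \cite{vdD}.

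\begin{definition}\label{D3}{\em
A {\em template} is a family of subsets of $\rr\times\rr^n\times\rr$ which is definable in some o-minimal structure. A feedback $u(t,x)$ is {\em assembled from} a template if its graph over $[0,T]\times\rr^n$ is the union of a finite or countable list of members $G_l$ of the template, called {\em pieces}. For such a list, $P(r)$ is the number of pieces that meet $\{|x|\le r\}$, and $P_1(r)$ is the number of pieces that meet $\{|x_1|\le r\}$. Thus $P(r)\le P_1(r)\le\infty$.}
\end{definition}

For example, fix $d$ and take the graphs of all polynomials in $(t,x)$ of degree at most $d$, over all sets given by at most $d$ polynomial inequalities of degree at most $d$. We call this the {\em polynomial template of degree $d$}. It covers splines and simplicial piecewise affine laws.

A template is also given by any fixed expression with real parameters that is built from arithmetic operations, roots, $\exp$, $\ln$, $\arctan$, case distinctions, and $\sin$, $\cos$ restricted to a bounded interval \cite{DMM}. Hence a feedback given by one such expression, involving finitely many harmonics of $t$, has a single piece. Sines of unbounded arguments are not definable.

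We need two known results. The first is Browder's continuation theorem, applied to the projection of $y-w(s,y)$ onto $[c,d]$.

\begin{lemma}[\cite{Browder}]\label{L1}
Let $w(s,y)$ be continuous on $[a,b]\times[c,d]$, with $w(s,c)\le0\le w(s,d)$ for all $s$. Then the zero set of $w$ has a connected subset that meets both $\{s=a\}$ and $\{s=b\}$.
\end{lemma}

The second is the cellular Yomdin--Gromov lemma, in its form for families. We regard charts of lower dimension as constant in the missing variables.

\begin{lemma}[\cite{BN}]\label{L2}
Let $\{X_a\}$ be a definable family of subsets of $(0,1)^m$. Then each $X_a$ is the union of the images of a bounded number of $C^1$ maps $\phi:(0,1)^m\to X_a$, taken from finitely many definable families of maps, with the following properties. All first-order partial derivatives of $\phi$ are at most $1$ in absolute value. The first component $\phi_1$ depends only on the first variable, and is constant or strictly increasing.
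\end{lemma}

\section{MAIN RESULTS}

The theorem of \cite{DP} concerns systems
\[
\dot x_i=f_i(t,x_1,\dots,x_{i+1})+\delta_i(t)\Phi_i(t,x_1,\dots,x_i),\qquad i=1,\dots,n,\qquad x_{n+1}=u.
\]
With the equilibrium placed at the origin, its assumptions are:
\begin{enumerate}
\item[A1:] $f_i$ and $\Phi_i$ are of class $C^{n+1}$ and $T$-periodic in $t$;
\item[A2:] each map $f_i(t,x_1,\dots,x_i,\cdot):\rr\to\rr$ is onto;
\item[A3:] $f_i=\Phi_i=0$ and $\partial f_i/\partial x_{i+1}\ne0$ at the origin, for all $t$.
\end{enumerate}
It gives a smooth $T$-periodic feedback that makes the closed loop ISS.

In what follows, $\Phi\in C^\infty(\rr)$ satisfies $\Phi(0)=0$ and is positive and non-decreasing on $(0,\infty)$. The main case is $\Phi(x_1)=x_1^p$.

{\bf Example 1.} Consider the system
\begin{equation}\label{S2}
\left\{\begin{array}{l}
\dot x_1=-x_1+x_2+\delta_1\Phi(x_1)\\
\dot x_2=-x_2+u-x_1x_2u^3+\delta_2\Phi(x_1).
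\end{array}\right.
\end{equation}
For $u=0$ and $\delta=0$ it is linear and exponentially stable.

{\bf Example 2.} Consider the control-affine system
\begin{equation}\label{S3}
\left\{\begin{array}{l}
\dot x_1=-x_1+x_2+\delta_1\Phi(x_1)\\
\dot x_2=-x_2+x_3-(1-x_2^2)x_3^3+\delta_2\Phi(x_1)\\
\dot x_3=u+\delta_3\Phi(x_1)(1+x_3^2)^2.
\end{array}\right.
\end{equation}
For $\delta=0$, the polynomial feedback $u=-x_2-x_3+x_2(1-x_2^2)x_3^2$ gives $\frac{d}{dt}|x|^2\le-|x|^2$.

In both examples every link is a polynomial of odd degree in its last variable, whatever the values of the other variables. Hence A2 holds, and A1 and A3 are clear. By \cite{DP}, both systems have smooth $T$-periodic ISS stabilizers. Our results concern the number of their pieces.

\begin{theorem}\label{T2}
Let $u(t,x)$ be a continuous feedback for (\ref{S2}) that is assembled from a template. If the closed loop has the BR property, in particular if it is ISS, then
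\begin{equation}\label{series}
\sum_{k=1}^{\infty}\frac{P(k+2)}{\Phi(k)}=\infty .
\end{equation}
\end{theorem}

\begin{theorem}\label{T3}
Let $\Phi(x_1)=x_1^p$ with an integer $p\ge2$, and let $\mu\in\nn\cup\{\infty\}$. Let $N:\rr_+\to\rr_+$ be non-decreasing, with $\sum_kN(k)k^{-p}=\infty$. Then there is a $T$-periodic feedback of class $C^\mu$, with $u(t,0)=0$, which makes (\ref{S2}) ISS and is assembled from a template so that
\[
P(r)\le P_1(r)\le N(r)\quad\mbox{for all large }r.
\]
For finite $\mu$ one can take the polynomial template of a degree depending only on $p$ and $\mu$.
\end{theorem}

\begin{theorem}\label{T4}
Let $u(t,x)$ be a continuous feedback for (\ref{S3}) that is assembled from a template. If the closed loop has the BR property, then $\sum_{k\ge1}P_1(k+1)/\Phi(k)=\infty$.
\end{theorem}

We do not claim that Theorem \ref{T4} is sharp. The next statement follows at once from the three theorems.

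\begin{corollary}
Let $\Phi(x_1)=x_1^p$ with an integer $p\ge2$.
\begin{enumerate}
\item[(i)] Neither (\ref{S2}) nor (\ref{S3}) can be made ISS by a continuous feedback $u(t,x)$ whose restriction to $0\le t\le T$ is definable in an o-minimal structure.
\item[(ii)] Let $N:\rr_+\to\rr_+$ be non-decreasing. System (\ref{S2}) has a continuous $T$-periodic ISS stabilizer, assembled from some template with $P(r)=O(N(r))$ as $r\to\infty$, if and only if $\sum_kN(k)k^{-p}=\infty$.
\end{enumerate}
\end{corollary}

Let us also note that A1--A3 imply no bound on $P$ at all. Given any positive function $\Psi$, choose $\Phi$ with $\Phi(k)\ge k^2\Psi(k+2)$ for $k\in\nn$. Then (\ref{series}) forces $P(k)>\Psi(k)$ for infinitely many $k$.

\section{CONSTRUCTION OF THE DISTURBANCE}

We reduce Theorems \ref{T2} and \ref{T4} to a statement about paths in a moving set.

Let $Z=\bigcup_jZ^j$ be a locally finite union of compact subsets of $[0,T]\times\rr^n$. Let $L_j>0$ and $A\subset\rr^n$. A continuous path $x:[t_0,t_1]\to\rr^n$ is called {\em admissible} if $x(t_0)\in A$ and the path consists of finitely many arcs, each of which, for some $j$, is $L_j$-Lipschitz and has its graph in $Z^j$. We allow $t_0=t_1$. Let ${\cal R}\subset Z$ be the set of the end points $(t_1,x(t_1))$ of all admissible paths. In particular $Z_t\cap A\subset{\cal R}_t$.

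\begin{theorem}\label{T5}
Let ${\cal Z}$ be a definable family of compact subsets of $[0,T]\times\rr^n$ with uniformly bounded diameters. There is a constant $C$, depending only on ${\cal Z}$, with the following property. If all $Z^j$ belong to ${\cal Z}$, then for all $t\in[0,T]$ outside a set of measure at most $C\sum_j1/L_j$, the set ${\cal R}_t$ contains every connected subset of $Z_t$ that meets $A$.
\end{theorem}

{\bf Proof of Theorem \ref{T2}.} Suppose that the series (\ref{series}) converges. Then $P$ is finite and $\sum1/\Phi(k)<\infty$. Since $\Phi$ is monotone, it follows that $r/\Phi(r)\to0$ as $r\to\infty$. Fix any $\eps>0$. For an integer $R\ge2$ define the closed set
\[
Z=\{(t,x)\mid 0\le t\le T,\ \ x_1\ge R,\ \ x_1x_2(1+u(t,x)^2)=1\},
\]
and let $A=\{R\}\times[0,1]$. On $Z$ we have
\begin{equation}\label{onZ}
0<x_2\le\frac12,\qquad |u-x_1x_2u^3|=\frac{|u|}{1+u^2}\le\frac12 .
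\end{equation}
Thus the control has a bounded effect on $Z$, however large it is.

For an integer $k\ge R$ and a piece $G_l$, let $Z^{k,l}$ be the closure of
\[
\{(t,x)\mid k\le x_1\le k+1,\ \ \exists v:\ (t,x,v)\in G_l,\ \ x_1x_2(1+v^2)=1\}.
\]
These are compact subsets of $[0,T]\times[k,k+1]\times[0,1]$, and their union is $Z$. They belong to one definable family which does not depend on $R$. For each $k$, at most $P(k+2)$ of them are non-empty. We keep the non-empty ones and put $L_{k,l}=\eps\Phi(k)/2$. With $C$ from Theorem \ref{T5}, choose $R$ so large that
\[
\frac{2C}{\eps}\sum_{k\ge R}\frac{P(k+2)}{\Phi(k)}<T\qquad\mbox{and}\qquad \frac{r}{\Phi(r)}\le\frac\eps2\ \mbox{ for all }r\ge R .
\]
Then the conclusion of Theorem \ref{T5} holds at some time $t^*$. For any $R'>R$, apply Lemma \ref{L1} to the function $x_1x_2(1+u(t^*,x)^2)-1$ on $[R,R']\times[0,1]$. We get a connected subset of $Z_{t^*}$ that meets $A$ and the line $x_1=R'$. Hence some admissible path starts in $A$ and ends on this line.

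Along this path define
\[
\delta_1=\frac{\dot x_1+x_1-x_2}{\Phi(x_1)},\qquad
\delta_2=\frac{\dot x_2+x_2-(u-x_1x_2u^3)}{\Phi(x_1)},\qquad u=u(t,x(t)).
\]
With this disturbance the path is a solution of the closed loop. Almost everywhere $|\dot x|\le\eps\Phi(x_1)/2$, so (\ref{onZ}) gives $|\delta_i|\le\eps/2+x_1/\Phi(x_1)\le\eps$. Since $A$ is bounded and $R'$ is arbitrary, BR does not hold with this $\eps$. As $\eps$ was arbitrary, BR fails. \eop

{\bf Proof of Theorem \ref{T4}.} Suppose that the series converges and that BR holds with some $\eps>0$. Again $P_1$ is finite and $r/\Phi(r)\to0$. Put
\[
\zeta=\frac{x_3}{\sqrt{1+x_3^2}},\qquad f=x_3-(1-x_2^2)x_3^3,\qquad\mbox{so that}\qquad \dot\zeta=\frac{\dot x_3}{(1+x_3^2)^{3/2}} .
\]
The surface $\Gamma=\{x_2+\zeta=0\}$ is the graph $x_3=-x_2/\sqrt{1-x_2^2}$ over $|x_2|<1$. On $\Gamma$ we have $f=x_3/(1+x_3^2)$. Let $w(t,x_1,x_2)$, $|x_2|<1$, be the restriction of $u$ to $\Gamma$. Take an integer $R_0\ge2$, to be enlarged below, such that
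\begin{equation}\label{R0}
\eps\Phi(r)\ge4r\quad\mbox{for all }r\ge R_0 .
\end{equation}

{\em Step 1. Let $U\subset(0,T)\times(R_0,\infty)$ be open and non-empty, and let $0<\eta<1$. Then $w$ takes a negative value in $U\times(-1,-1+\eta)$ and a positive value in $U\times(1-\eta,1)$.}

Suppose that $w\ge0$ on the first set. Take the constant disturbance $(0,-\eps/2,\eps)$. Consider a maximal solution that starts with $(t_0,x_1)\in U$, $x_2=-1+\eta'$ and $x_2+\zeta>0$, where $0<\eta'<\eta$. As long as
\begin{equation}\label{trap}
(t,x_1)\in U,\qquad x_2\le-1+\eta',\qquad x_2+\zeta\ge0,
\end{equation}
we have $0<-x_2\le\zeta<1$. Hence $x_3>0$ and $1-x_2^2\ge1/(1+x_3^2)$, so $f\le1/2$. By (\ref{R0}),
\[
\dot x_2\le\frac32-\frac{\eps\Phi(x_1)}2\le-1 .
\]
If in addition $x_2+\zeta=0$, then $f>0$ and $u=w\ge0$, so $\dot x_2+\dot\zeta\ge-\eps\Phi/2+\eps\Phi>0$. Therefore the last two conditions in (\ref{trap}) persist as long as the first one does. Since $\dot x_1=-x_1+x_2$ with $|x_2|\le1$, the first one cannot fail for $t\le t_0+\eta'$ if $\eta'$ is small. But $x_2>-1$ and $\dot x_2\le-1$ cannot both hold up to the time $t_0+\eta'$. So the solution escapes to infinity by that time, contrary to BR. The second assertion is obtained by changing the signs of $x_2$, $x_3$, $u$, $\delta_2$ and $\delta_3$ in this argument.

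{\em Step 2. Connected sets of zeros.} For each $r>R_0$ the function $w$ is definable on $[0,T]\times[R_0,r]\times(-1,1)$, because $P_1(r)<\infty$. Decompose this set into cells on which the sign of $w$ is constant. Over an open cell of the $(t,x_1)$-plane, $w$ is negative on the lowest cell and positive on the highest one, by Step 1. The other cells of that plane have measure zero. So the set
\[
O=\{(t,x_1)\mid w<0\mbox{ near }(t,x_1,-1),\ \ w>0\mbox{ near }(t,x_1,1)\}
\]
has full measure in $[0,T]\times[R_0,\infty)$. By Fubini's theorem there is $R\ge R_0$ such that $(t,R)\in O$ for almost all $t$.

Let $Z$ be the closure of $\{w=0,\ x_1\ge R\}$ in $[0,T]\times\rr^2$. For almost all $t$, the closed set $Z_t$ misses the points $(R,\pm1)$. Hence there are $\eta>0$ and a set ${\cal G}\subset[0,T]$ of measure greater than $T/2$ such that, for $t\in{\cal G}$, the set $O_t$ is dense in $[R,\infty)$ and
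\[
Z_t\cap\{x_1=R\}\subset A:=\{R\}\times[-1+\eta,1-\eta].
\]
For $t\in{\cal G}$, the function ${\rm sign}\,w(t,\cdot)\cdot\min\{1,{\rm dist}(\cdot,Z_t)\}$ extends continuously to $[R,\infty)\times[-1,1]$, and its zero set is $Z_t$. Since $O_t$ is dense, it is non-positive for $x_2=-1$ and non-negative for $x_2=1$. By Lemma \ref{L1}, $Z_t$ has connected subsets that meet $A$ and reach arbitrarily large $x_1$.

{\em Step 3. The disturbance.} As in the previous proof, cut $Z$ into compact sets $Z^{k,l}$ according to the pieces $G_l$ and the strips $k\le x_1\le k+1$, and put $L_{k,l}=\eps\Phi(k)/2$. We treat $k$ and $R$ as parameters of the definable family, so the constant $C$ does not depend on $R_0$. For each $k$ there are at most $P_1(k+1)$ non-empty sets. If $R_0$ was chosen large enough, the exceptional set of Theorem \ref{T5} has measure less than $T/2$ and does not cover ${\cal G}$. So there are admissible paths from $A$ to arbitrarily large $x_1$.

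Lift such a path to $\Gamma$, up to the first time when $|x_2|=1$ if there is one. Along the lift, $u=0$, $|f|\le1/2$ and $|\dot x_3|=(1+x_3^2)^{3/2}|\dot x_2|$. By (\ref{R0}), the lift solves the closed loop (\ref{S3}) with
\[
|\delta_1|\le\frac\eps2+\frac{x_1+1}{\Phi(x_1)}\le\eps,\qquad
|\delta_2|\le\frac\eps2+\frac{3}{2\Phi(x_1)}\le\eps,\qquad |\delta_3|\le\frac\eps2 .
\]
All the lifts start in one compact set. Either they reach arbitrarily large $x_1$, or $|x_3|\to\infty$ along one of them. Both cases contradict BR. \eop

\section{PROOF OF THEOREM 5}

Translate each member of ${\cal Z}$, definably in the parameter, and scale it by a fixed factor so that it lies in $(0,1)^{n+1}$. Apply Lemma \ref{L2} and return to the original coordinates. We obtain a constant $C_1$ such that each $Z^j$ is the union of the images of at most $C_1$ charts $\phi$, with partial derivatives bounded by $C_1$. In each chart the time $t=\phi_1(\xi_1)$ is a constant or strictly increasing function of $\xi_1$ alone. The charts are Lipschitz and $Z^j$ is closed, so they extend to maps $[0,1]^{n+1}\to Z^j$.

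Let $\tau>0$. The sets $\{\xi_1\in(0,1)\mid\phi_1'(\xi_1)>\tau\}$ belong to finitely many definable families, with $\tau$ as one of the parameters. After enlarging $C_1$, each of them is therefore a union of at most $C_1$ open intervals $I$. The function $\phi_1$ maps the rest of $[0,1]$ onto a set of measure at most $\tau$. We call the times in this set {\em singular}, and we call the compact sets
\[
K=\phi(\overline I\times[0,1]^n)\subset Z^j
\]
{\em tubes}.

Let $(t,x)=\phi(\xi)$ and $(t',x')=\phi(\xi')$, where $\xi,\xi'\in\overline I\times[0,1]^n$ and $t'\ge t+\tau$. For $s\in[t,t']$ put $\xi_1(s)=\phi_1^{-1}(s)$, and let the other coordinates pass affinely from $\xi$ to $\xi'$. Every coordinate of $\xi(s)$ is $(1/\tau)$-Lipschitz. Hence $\phi(\xi(s))=(s,x(s))$ defines a $(C_2/\tau)$-Lipschitz path from $x$ to $x'$ with graph in $K$, where $C_2$ depends only on $C_1$ and $n$. For the set $Z^j$ we take $\tau=\tau_j:=C_2/L_j$. Then this path is $L_j$-Lipschitz.

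For a tube $K$ of $Z^j$ that meets ${\cal R}$, define
\[
t_K=\inf\{t\mid K_t\cap{\cal R}_t\ne\emptyset\}.
\]
If $t<t_K$, then $K_t\cap{\cal R}_t=\emptyset$. If $t>t_K+\tau_j$, then some admissible path ends in $K$ before the time $t-\tau_j$. It can be continued to any point of $K_t$, so $K_t\subset{\cal R}_t$.

Let ${\cal E}$ be the union of all singular times and all intervals $[t_K,t_K+\tau_j]$. Its measure is at most
\[
\sum_j(C_1+C_1^2)\tau_j=C\sum_j\frac1{L_j},\qquad C:=(C_1+C_1^2)C_2 .
\]
For $t\notin{\cal E}$, the set $Z_t$ is the locally finite union of the compact sets $K_t$, and each of them either lies in ${\cal R}_t$ or is disjoint from it. So both ${\cal R}_t$ and $Z_t\setminus{\cal R}_t$ are closed. A connected subset of $Z_t$ that meets $A$ meets ${\cal R}_t$, and hence lies in ${\cal R}_t$. This proves Theorem \ref{T5}, and with it Theorems \ref{T2} and \ref{T4}. \eop

\section{PROOF OF THEOREM 3}

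Write $F=u-x_1x_2u^3$. When $x_1$ is large and positive, we must push $x_2$ down through zero. This needs $u>0$ above a thin layer near $x_2=0$, and $u<0$ below it. We run the layer like a canal lock, whose gate $b(t,x_1)\in[0,1]$ decides on which side the sign of $u$ changes. Each operation of the gate empties the lock and costs a bounded number of pieces.

\subsection*{Step 1. The feedback}

Fix a non-decreasing function $S\in C^\mu(\rr)$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. On $(0,1)$ let it be a polynomial if $\mu<\infty$, and let $S(s)=e^{-1/s}/(e^{-1/s}+e^{-1/(1-s)})$ if $\mu=\infty$. For $x_1>0$ and a constant $c\ge1$, chosen in Step 2, put
\[
g=cx_1^{2p+2},\qquad h=\frac1{8x_1g^2},\qquad\theta=\frac hg,\qquad\alpha=S(x_1-3)\,x_1^{p+1},
\]
\[
\lambda=\frac{x_2}{h},\qquad z=x_2+\alpha .
\]
Define
\begin{equation}\label{fb}
u(t,x)=S(x_1-2)\,g\,\Big[1-2S(z+1)+5(1-b)S(\lambda-1)+5bS(\lambda-3)\Big].
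\end{equation}
Put $u=0$ for $x_1=0$, and $u(t,x)=-u(t,-x)$ for $x_1<0$. Thus $u=0$ for $|x_1|\le2$. The closed loop is invariant under $(x,\delta)\mapsto(-x,(-1)^{p+1}\delta)$, so we state the estimates for $x_1\ge0$ only.

Since $x_1x_2g^2=\lambda/8$, formula (\ref{fb}) gives, for $x_1\ge3$:
\begin{align}
&u=g,\quad F\ge g, &&\mbox{if } z\le-1;\label{F1}\\
&u=-g,\quad F\le-g/2, &&\mbox{if } z\ge0,\ \lambda\le1,\ \mbox{ or if } z\ge0,\ b=1,\ \lambda\le3;\label{F2}\\
&u=4g,\quad F\le-4g\lambda, &&\mbox{if } \lambda\ge4,\ \mbox{ or if } b=0,\ \lambda\ge2.\label{F3}
\end{align}
Moreover, for all $x_1\ge0$,
\begin{equation}\label{F4}
F\ge0\ \mbox{ if }z\le-1;\qquad F\le4g\ \mbox{ if }x_2\ge0;\qquad F\le1/3\ \mbox{ if }x_2\ge1 .
\end{equation}
Indeed, if $z\le-1$, then $x_2<0$ and $u\ge0$. Now let $x_2\ge0$, so that $-g\le u\le4g$. If $u<0$, then $\lambda<4$, hence $x_1x_2u^2<1$ and $F<0$. If $u>0$, then $x_1>2$ and $F\le u$, and for $x_2\ge1$ we get $F\le u-2u^3\le1/3$.

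\subsection*{Step 2. Estimates that hold for every gate}

Let $D_0=4^{-p-1}$, and consider disturbances with $\|\delta\|\le D$, where $D\ge D_0$. Put $\varrho=3$ if $D=D_0$, and $\varrho=D+4$ if $D>D_0$. The inequalities below hold for all values $|\delta_i|\le D$. A strict inequality extends by continuity to a neighbourhood, and we use this when we say that a solution cannot cross a curve.

For $x_1\ge3$ we have $4h\le1$, $|h'|\le1$ and $|\alpha'|=O(x_1^p)$. If also $z\ge-1$, then $|x_2|\le x_1^{p+1}+1+x_2^+$, and so
\[
E:=|x_2|+Dx_1^p+(5+|\alpha'|)\,|\dot x_1|\le C_0(1+D)\,x_1^{2p+1}(1+x_2^+),
\]
where $C_0$ depends only on $p$ and $S$. Fix $c\ge\max\{1,8C_0\}$ so large that
\begin{equation}\label{theta}
30\,\theta(x_1)\le Tx_1^{-p}\quad\mbox{for all }x_1\ge2 .
\end{equation}
Since $\varrho\ge1+D$, we obtain
\begin{equation}\label{E}
E\le\frac g8\,(1+x_2^+),\quad\mbox{whenever }x_1\ge\varrho,\ z\ge-1 .
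\end{equation}
For $\lambda\ge4$ we have $2\lambda\ge1+x_2$. Therefore (\ref{F1})--(\ref{F3}) and (\ref{E}) give, for $x_1\ge\varrho$:
\begin{align}
&\textstyle\frac{d}{dt}(x_2-4h)+|\dot x_1|\le F+E\le-1, &&\mbox{if }\lambda\ge4;\label{e1}\\
&h\dot\lambda=\dot x_2-\lambda h'\dot x_1\le F+g/4, &&\mbox{if }0\le\lambda\le4;\label{e2}\\
&\dot z+|\dot x_1|\le F+E\le-1, &&\mbox{if }\lambda\le1,\ z\ge0;\label{e3}\\
&\dot z\ge F-E>0, &&\mbox{if }z=-1;\label{e4}\\
&\dot x_2\ge g-Dx_1^p>0, &&\mbox{if }z\le-1.\label{e5}
\end{align}
The choice of $\varrho$ also gives, for $x_1\ge\varrho$,
\begin{equation}\label{e6}
\dot x_1\le-x_1-\alpha+Dx_1^p\le-1,\quad\mbox{if }z\le0 .
\end{equation}
So, while $x_1\ge\varrho$, a solution cannot leave any of the sets $\{\lambda\le4\}$, $\{\lambda\le1\}$, $\{z\le0\}$ and $\{z\ge-1\}$. We call $\Lambda=\{x_1\ge\varrho,\ 1<\lambda\le4\}$ the {\em lock}.

\subsection*{Step 3. The gate and the number of pieces}

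Let $\kappa>0$ be a small constant, chosen below. Put $m_0=0$, and for $k\ge1$ put $m_k=\lfloor\kappa N(2^k)\rfloor$ and $n_k=m_k-m_{k-1}\ge0$. Since $N$ is monotone, the hypothesis gives $\sum N(2^k)2^{-k(p-1)}=\infty$. Hence
\[
\sum_kn_k2^{-k(p-1)}=(1-2^{1-p})\sum_km_k2^{-k(p-1)}=\infty .
\]
Choose integers $1\le j_k\le2^k$ that tend to infinity so slowly that
\begin{equation}\label{dk}
\sum_kn_kd_k=\infty,\qquad\mbox{where }\ d_k:=\frac{T}{j_k\,2^{k(p-1)}} .
\end{equation}
Put $a_1=0$ and $a_{k+1}=a_k+n_kd_k$, so that $a_k\to\infty$. If $n_k=0$, let ${\cal T}_k=\emptyset$. Otherwise let
\[
{\cal T}_k=\Big(\big(d_k\zz\cap[a_k+d_k,\ a_{k+1}+2d_k)\big)+T\zz\Big)\setminus T\zz .
\]
This is a $T$-periodic subset of $d_k\zz$ with at most $n_k+1$ points per period. Define
\[
\chi(s)=S(10s)\,S(14-s),\qquad \psi_k(x_1)=S(2^{2-k}x_1-4)\,S(8-2^{2-k}x_1).
\]
The function $\chi$ vanishes outside $(0,14)$ and equals $1$ on $[1/10,13]$. The function $\psi_k$ vanishes outside $(2^k,2^{k+1})$ and equals $1$ on $J_k=[\frac54\,2^k,\frac74\,2^k]$. The gate is
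\begin{equation}\label{gate}
b(t,x_1)=\sum_{s\in T\zz}\chi\Big(\frac{t-s}{\theta(x_1)}\Big)+\sum_{k\ge1}\psi_k(x_1)\sum_{s\in{\cal T}_k}\chi\Big(\frac{t-s}{\theta(x_1)}\Big).
\end{equation}
We have $d_k\ge T2^{-kp}$. By (\ref{theta}), for each $x_1\ge2$ the points $s$ that contribute to (\ref{gate}) are at least $30\,\theta(x_1)$ apart. Hence $0\le b\le1$ there. The feedback (\ref{fb}) is $T$-periodic and of class $C^\mu$.

To count the pieces, cut $[0,T]\times\{x_1\ge0\}$ along $x_1=2^k$ and $x_1=2^{k+1}$, for those $k$ with $n_k\ge1$. Cut each of these strips $2^k\le x_1\le2^{k+1}$ at the times in ${\cal T}_k$. At most $1+4\sum_{2^k\le r}n_k$ of the resulting boxes meet $\{x_1\le r\}$. On each box only one term of (\ref{gate}) is present. So $u$ is given there by one of two fixed formulas, with the parameters $s$ and $2^k$. These formulas and their reflections define a template, by \cite{DMM}.

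Note that $\lambda$ and $1/\theta$ are polynomials. If $\mu<\infty$, each box therefore splits into a bounded number of sets, each given by boundedly many polynomial inequalities, on which $u$ is a polynomial. All the degrees are bounded in terms of $p$ and $\mu$. In either case $P_1(r)\le C_3(1+\kappa N(r))$ with an absolute constant $C_3$. Take $\kappa=1/(2C_3)$. Since $p\ge2$, the hypothesis implies $N(r)\to\infty$. Hence $P_1(r)\le N(r)$ for all large $r$.

\subsection*{Step 4. Passage through the lock}

\begin{lemma}\label{L3}
Let $\|\delta\|\le D$. A solution cannot stay in $\Lambda$ throughout $[s-T,s+T]$ with $s\in T\zz$. Nor can it stay in $\Lambda\cap\{x_1\in J_k\}$ throughout $[s-d_k,s+d_k]$ with $s\in{\cal T}_k\cup T\zz$.
\end{lemma}

{\bf Proof.} Assume the contrary, and put $\varphi(t)=(t-s)/\theta(x_1(t))$. By (\ref{theta}), $\varphi\le-30$ at the left end of the interval and $\varphi\ge30$ at the right end. In $\Lambda$, estimate (\ref{E}) gives $|\dot x_1|\le g/20$, so
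\[
|\theta'\dot x_1|\le\frac{(6p+7)h}{20x_1}\le\frac1{28}.
\]
Therefore $\theta\dot\varphi=1-\varphi\theta'\dot x_1\in[1/2,3/2]$ whenever $|\varphi|\le14$. So there is a time interval on which $\varphi$ increases from $-13$ to $13$. On it we have $b=\chi(\varphi)$, and we can use $\varphi$ as the independent variable. By (\ref{e2}), $\theta\dot\lambda\le F/g+1/4$. Together with (\ref{F4}) this gives
\[
\frac{d\lambda}{d\varphi}\le9\ \mbox{ always},\qquad\frac{d\lambda}{d\varphi}\le-\frac16\ \mbox{ whenever }F\le-\frac g2 .
\]
For $-13\le\varphi\le0$ we have $b=0$, and by (\ref{F3}) the second bound holds whenever $\lambda\ge2$. Initially $\lambda\le4$, so $\lambda\le2$ at $\varphi=0$. By the first bound, $\lambda<3$ at $\varphi=1/10$. For $1/10\le\varphi\le13$ we have $b=1$, and by (\ref{F2}) the second bound holds whenever $\lambda\le3$. Hence $\lambda<1$ at $\varphi=13$, a contradiction. \eop

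\begin{lemma}\label{L4}
For all $D\ge D_0$ and $M>0$ there is $M'$ with the following property. If $\|\delta\|\le D$, $|x(t_0)|\le M$ and $x_1\ge\varrho$ on $[t_0,t_1]$, then $t_1-t_0\le M'$ and $|x|\le M'$ on $[t_0,t_1]$.
\end{lemma}

{\bf Proof.} By Step 2, the solution passes through the zones
\[
\{\lambda>4\},\qquad\Lambda,\qquad\{\lambda\le1,\ z>0\},\qquad\{z\le0\}
\]
in this order, possibly omitting some of them. It is enough to bound the state and the time spent in each zone in terms of the state at entry.

In the first zone $x_1+x_2-4h$ decreases at a rate of at least $1$, by (\ref{e1}). In the third zone so does $x_1+z$, by (\ref{e3}). These functions are positive in their zones and bound $|x|$ there. In the fourth zone $x_1$ decreases at a rate of at least $1$ by (\ref{e6}), and $x_2\le0$ is bounded below by (\ref{e5}).

It remains to consider a solution that lies in $\Lambda$ on $[t_0,t_1]$, with $x_1(t_0)\le M$. By Lemma \ref{L3}, $t_1-t_0<3T$. In $\Lambda$ we have $0<x_2\le1$ and $|\dot x_1|\le(D+2)x_1^p$. So crossing $J_k$ takes a time of at least $2^{k-1}/\big((D+2)2^{(k+1)p}\big)$. Since $j_k\to\infty$, there is $q=q(D,M)$ such that $2^q\ge M$ and this time is at least $3d_k$ for all $k\ge q$.

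Suppose that $x_1$ reaches $2^{m+1}$, where $m\ge q$. Then the solution crosses $J_q,\dots,J_m$ in turn. So there are times $t_0\le\sigma_q<\dots<\sigma_m$ such that $[\sigma_k,\sigma_k+3d_k]\subset[t_0,t_1]$ and $x_1\in J_k$ on this interval. We claim that
\begin{equation}\label{avoid}
\sigma_k\notin[a_k,a_{k+1})+T\zz,\qquad k=q,\dots,m .
\end{equation}
Otherwise the point of $d_k\zz$ in $[\sigma_k+d_k,\sigma_k+2d_k)$ would belong to ${\cal T}_k\cup T\zz$, contrary to Lemma \ref{L3}.

Choose $\nu\in\zz$ with $t_0-T<a_q+\nu T\le t_0$. Then $\sigma_q\ge a_q+\nu T$. By (\ref{avoid}), $\sigma_k\ge a_k+\nu T$ implies $\sigma_k\ge a_{k+1}+\nu T$. Since the $\sigma_k$ increase, induction gives $\sigma_m\ge a_{m+1}+\nu T$. Hence
\[
a_{m+1}-a_q\le\sigma_m-t_0+T\le4T .
\]
As $a_k\to\infty$, this bounds $m$, and hence $x_1$, in terms of $D$ and $M$. \eop

\subsection*{Step 5. The UGS and AG properties}

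Put $H=\max\{\alpha(\varrho)+1,\ 4D\varrho^p\}$. By (\ref{F4}) and symmetry,
\begin{equation}\label{strip}
\frac{d}{dt}|x_2|\le-H+\frac13+\frac H4\le-\frac13,\quad\mbox{whenever }|x_1|\le\varrho,\ |x_2|\ge H .
\end{equation}
Call a maximal time interval on which $|x_1|>\varrho$ an {\em excursion}. By Lemma \ref{L4}, every excursion is bounded and ends in finite time.

Consider an excursion that starts on the line $x_1=\varrho$. By (\ref{e6}), $z>0$ at its start. Hence $z\ge-1$ at its end. At its end we also have $x_2\le\varrho+D\varrho^p$, since otherwise $\dot x_1>0$ near that point. So, by symmetry, every excursion other than an initial one ends in the compact set
\[
Q_D=\{|x_1|\le\varrho,\ \ |x_2|\le H+\varrho+D\varrho^p\}.
\]
Together with (\ref{strip}) and Lemma \ref{L4}, this bounds $|x|$ at all times when $|x_1|\le\varrho$. Applying Lemma \ref{L4} again to the excursions, we get
\begin{equation}\label{bound}
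|x(t)|\le B(M,D)\ \mbox{ for all }t\ge t_0,\quad\mbox{whenever }|x(t_0)|\le M,\ \|\delta\|\le D,
\end{equation}
with $B$ independent of $t_0$. Every solution visits $Q_D$: it either makes an excursion of the above kind, or eventually stays in $|x_1|\le\varrho$, where (\ref{strip}) applies. By (\ref{bound}), $\limsup_{t\to\infty}|x(t)|$ is therefore bounded in terms of $D$ alone.

Now let $D=D_0$. Then $\varrho=3$ and $H=1$. Put $Q=\{|x_1|\le3,\ |x_2|\le1\}$. In $Q$ we have $\frac{d}{dt}|x_1|\le-|x_1|+5/4$. With (\ref{strip}), this shows that $Q$ is invariant and that every solution in $Q$ eventually stays in $|x_1|\le2$. There $u=0$, and
\begin{equation}\label{loc}
\frac{d}{dt}|x|^2\le-|x|^2+2^{p+1}D_0|x|^2\le-\frac12|x|^2 .
\end{equation}
Let us check that every solution enters $Q$. If it eventually stays in $|x_1|\le3$, this follows from (\ref{strip}). Otherwise, up to symmetry, it starts an excursion on the line $x_1=3$, with $x_2=z>0$. By (\ref{strip}) and (\ref{e1}), $\dot x_2\le-1/3$ on the set $\{x_1\ge0,\ x_2\ge1\}$. This set cannot be left through $x_1=0$, where $\dot x_1=x_2>0$. So the solution reaches a point with $x_1\ge0$ and $0<x_2\le1$. If $x_1\le3$, this point is in $Q$. If not, the inequalities $x_2\le1$ and $z\ge-1$ persist until $x_1=3$, and then the solution is in $Q$.

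(AG): The supremum of $\limsup_{t\to\infty}|x(t)|$ over all solutions with $\|\delta\|\le s$ is finite and non-decreasing in $s$. It vanishes for $s\le D_0$. Hence it has a majorant of class ${\cal K}$.

(UGS): The supremum of $|x(t)|$ over all $t\ge t_0$ and all solutions with $|x(t_0)|\le s$ and $\|\delta\|\le s$ is finite by (\ref{bound}), and non-decreasing in $s$. By (\ref{loc}) it is at most $s$ for $s\le D_0$. Hence it also has a majorant of class ${\cal K}$.

By Theorem \ref{T1} the closed loop is ISS. This proves Theorem \ref{T3}. \eop

\end{document}
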